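# Optimal $\mathcal H$-Consistency Bounds for Balanced Classification with Logit-Adjusted and Class-Weighted Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Under class imbalance, predictors are commonly evaluated by the *balanced loss* and trained with a surrogate that shifts the logits or reweights the classes. Cortes, Mohri and Zhong (2025) proved $\mathcal H$-consistency bounds for two such families: Generalized Logit-Adjusted (GLA) losses and Generalized Class-Aware (GCA) losses. Their bounds grow as $p_{\min}^{-1/(1-q)}$ and $p_{\min}^{-1/2}$, where $p_{\min}$ is the smallest class probability and $q\in[0,1)$ is the loss parameter.

We determine the best possible bound for both families on complete hypothesis sets. One explicit formula gives it up to absolute constants, for every number of classes, every prior, every $q$ and every level of surrogate error. For GLA losses, the optimal exponent of $1/p_{\min}$ is half the known one. For GCA losses, the optimal bound does not depend on the priors at all. For the standard logit-adjusted loss, we also find the exact leading constant. Finally, we show that GCA losses with unequal confidence margins are inconsistent, and we give a consistent correction in the logistic case.

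## 1 Introduction

In many multi-class problems, a few labels account for most of the data, while errors on the rare labels matter just as much. The balanced loss reflects this by adding up the per-class error rates. Since it is discontinuous, training relies on surrogates. An $\mathcal H$-consistency bound then converts a surrogate error $t$ into a guarantee $\Gamma(t)$ on the balanced error.

Cortes, Mohri and Zhong [4] introduced the GLA and GCA surrogates and proved such bounds for them. They compared the two families through the dependence of these bounds on $p_{\min}$. Without lower bounds, it is unclear whether that dependence comes from the losses or from the analysis.

This paper settles the question. Our main result, Theorem 1, gives an explicit function $G$ such that the optimal bound lies between $G/109$ and $65\,G$. It covers a family of losses that contains the GLA losses and the GCA losses with unit margins. The table lists simpler bounds that we also prove, with $n$ classes and $a=1/(1-q)$.

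| Loss | Bound of [4] | This paper |
|---|---|---|
| GLA, $q=0$ | $\sqrt{2t}/p_{\min}$ | $\sqrt{2t\sum_y 1/p(y)}+t/p_{\min}$ |
| GLA, $q\le 1/2$ | $\sqrt{2at}/p_{\min}^{a}$ | $\sqrt{2n^{2-a}t}/p_{\min}^{a/2}$ |
| GLA, $q\ge 1/2$ | $\sqrt{2at}/p_{\min}^{a}$ | $\sqrt{2(a-1)t}/p_{\min}^{a/2}$ |
| GCA, unit margins | $\sqrt{2n^qt/p_{\min}}$ | $\sqrt{2n^{1+q}t}$, and also $O(\sqrt{nt})$ |

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 defines the loss family. Section 5 states the optimal bound (Section 5.2) and the results for GLA losses (Section 5.3) and GCA losses (Section 5.4). The proofs are in the appendices.

## 2 Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X\times[n]$, with $n\ge2$ and class priors $p(y)>0$. A hypothesis $h\colon\mathcal X\times[n]\to\mathbb R$ predicts a label $\mathsf h(x)$ of largest score, with a fixed rule for ties. A hypothesis set $\mathcal H$ is *complete* if $\{h(x,\cdot):h\in\mathcal H\}=\mathbb R^n$ for every $x$.

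For a loss $\ell$, the conditional error is $\mathcal C_\ell(h,x)=\sum_yp(y\mid x)\ell(h,x,y)$, and $\mathcal R_\ell(h)=\mathbb E_x[\mathcal C_\ell(h,x)]$. Their infima over $\mathcal H$ are $\mathcal C^*_\ell(\mathcal H,x)$ and $\mathcal R^*_\ell(\mathcal H)$. The minimizability gap is $\mathcal M_\ell(\mathcal H)=\mathcal R^*_\ell(\mathcal H)-\mathbb E_x[\mathcal C^*_\ell(\mathcal H,x)]$. We abbreviate
$$
\mathcal E_\ell(h)=\mathcal R_\ell(h)-\mathcal R^*_\ell(\mathcal H)+\mathcal M_\ell(\mathcal H)=\mathbb E_x\big[\mathcal C_\ell(h,x)-\mathcal C^*_\ell(\mathcal H,x)\big].
$$

Throughout, $q\in[0,1)$ and
$$
a=\frac1{1-q},\qquad r=a-1=aq .
$$
Products of vectors are coordinatewise, and $e_k$ is the $k$th basis vector. We write $w_{k:l}=(w_k,\dots,w_l)$, and an empty vector has norm zero. The symbol $\asymp$ denotes equality up to absolute constant factors.

## 3 Background and Related Work

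### 3.1 Balanced Loss and Its Surrogates

The balanced loss is $\ell_{\rm BAL}(h,x,y)=1_{\mathsf h(x)\ne y}/p(y)$. Let $\Psi^0(s)=-\log s$, and let $\Psi^q(s)=(1-s^q)/q$ for $q>0$. The general cross-entropy loss $\ell_{\rm GCE}$ applies $\Psi^q$ to the softmax probability of the true label. The surrogates of [4] are
$$
\ell_{\rm GLA}=\Psi^q\!\left(\frac{p(y)^ae^{h(x,y)}}{\sum_kp(k)^ae^{h(x,k)}}\right),\qquad
\ell_{\rm GCA}=\frac1{p(y)}\Psi^q\!\left(\frac{e^{h(x,y)/\rho_y}}{\sum_ke^{h(x,k)/\rho_y}}\right),
$$
where the $\rho_y>0$ are confidence margins. For $q=0$, the GLA loss is the logit-adjusted (LA) loss of Menon et al. [9]. As in the analysis of [4], we take $\rho_y=1$, except in Theorem 6.

### 3.2 Existing Guarantees

The closest results are Theorems 4 and 5 and Corollary 6 of [4], which are summarized in the table above. The GCA bound builds on Mao, Mohri and Zhong [7], who proved that $\mathcal E_{0\text{-}1}(h)\le\sqrt{2n^q\,\mathcal E_{\rm GCE}(h)}$ for complete hypothesis sets and all distributions.

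For two classes, Reid and Williamson [11] and Scott [12] derived cost-sensitive regret bounds from a one-dimensional calibration function. Beretta, Cesari and Colomboni [1] recently found the sharp Pinsker constants for Bregman divergences of Tsallis entropies. A weighted form of those divergences appears in our proofs. Linear regret bounds are available for other surrogates, such as those of Cao et al. [3]. Our subject is the guarantee that logit adjustment and class weighting themselves provide.

### 3.3 Limitations of Existing Guarantees

The bounds of [4] lose accuracy in two places. First, Pinsker's inequality passes through total variation. It therefore ignores that a fixed additive error is more costly on a small probability than on a large one. Second, the ratio $p(y\mid x)/p(y)$ is bounded by its worst-case value at each input, although its mean is one. An optimal bound has to use this constraint for all $n$ classes at once.

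## 4 Surrogate Loss Families

For $\beta\in(0,\infty)^n$, define
$$
\ell_\beta(h,x,y)=\frac{\beta_y}{p(y)}\,\Psi^q\!\left(\frac{\beta_y^a\,e^{h(x,y)}}{\sum_k\beta_k^a\,e^{h(x,k)}}\right).
$$
The choice $\beta=p$ gives $\ell_{\rm GLA}$, and $\beta=\mathbf 1$ gives $\ell_{\rm GCA}$. Other choices divide the correction for imbalance between the weights and the logits. For $q=0$, this is the family shown to be Bayes-consistent in [9, Theorem 1].

## 5 Theoretical Analysis

### 5.1 Consistency Notions

Fix $n$, $q$, $p$ and $\beta$. The *optimal bound* is
$$
\Gamma^*_\beta(t)=\sup\{\mathcal E_{\rm BAL}(h):\ \mathcal E_{\ell_\beta}(h)\le t\}.
$$
The supremum is over all input spaces, all distributions with priors $p$, all complete $\mathcal H$ and all $h\in\mathcal H$. A non-decreasing $\Gamma$ satisfies $\mathcal E_{\rm BAL}(h)\le\Gamma(\mathcal E_{\ell_\beta}(h))$ in all these cases exactly when $\Gamma\ge\Gamma^*_\beta$.

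Our lower bounds use finite input spaces and the set of all functions, for which the minimizability gaps vanish. They therefore also apply to ordinary excess error bounds.

### 5.2 Optimal Bounds

Order the labels so that $\beta_1\ge\dots\ge\beta_n$. Put $\Lambda=\|\beta\|_a$ and $w_m=\beta_{n+1-m}^{-a}$, so that $w_1\ge\dots\ge w_n$. For $\lambda\in(0,\Lambda]$, let
$$
P_m=\sum_{k\le m}\beta_k,\qquad B_m(\lambda)=\sum_{k\ge m}\min\{\beta_k,\lambda\}^a,
$$
and define
$$
N(\lambda)=1_{\lambda<\Lambda}\sum_k\min\Big\{\frac{\beta_k}\lambda,\Big(\frac{\beta_k}\lambda\Big)^a\Big\},\qquad L(\lambda)=w_1\lambda^r,
$$
$$
U(\lambda)=\sum_mB_m(\lambda)^q\big(\|w_{1:m}\|_a-\|w_{1:m-1}\|_a\big).
$$
For $0<q<1/2$, let
$$
W=\sum_mP_m^{\,r}\big(\|w_{m:n}\|_{1/(1-r)}-\|w_{m+1:n}\|_{1/(1-r)}\big),
$$
and let $W=0$ for all other $q$.

**Theorem 1 (Optimal $\mathcal H$-consistency bound).** *Define*
$$
G(t)=\min\Big\{n,\ \inf_{0<\lambda\le\Lambda}\Big[N(\lambda)+\sqrt{(1-q)\,(U(\lambda)+W)\,t}+L(\lambda)\,t\Big]\Big\}.
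$$
*For all $n\ge2$, $q\in[0,1)$, priors $p$, vectors $\beta\in(0,\infty)^n$ and $t\ge0$,*
$$
\frac{G(t)}{109}\le\Gamma^*_\beta(t)\le65\,G(t).
$$

The proof is in Appendix B. The three terms correspond to three kinds of mistakes. For $q>0$, a mistake is cheap for the surrogate at inputs where labels of large total weight are also likely. The priors limit the mass of such inputs, and $N(\lambda)$ measures this limit. On the other inputs, near-ties give the square-root term and gross mistakes give the linear term.

### 5.3 GLA Losses

We first give a bound of the same form as [4, Theorem 4], with small explicit constants.

**Theorem 2.** *Let $\mathcal H$ be complete. Then every $h\in\mathcal H$ satisfies $\mathcal E_{\rm BAL}(h)\le\sqrt{C\,\mathcal E_{\rm GLA}(h)}$, where*
$$
C=\frac{2n^{1-r}}{p_{\min}^a}\quad\text{for }q\le\tfrac12,\qquad
C=\frac{2r\sum_yp(y)^r}{p_{\min}^a}\quad\text{for }q\ge\tfrac12 .
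$$
*Conversely, fix any prior $p$ and suppose that $\Gamma_p^*(t)\le\sqrt{C't}$ for all $t$. Then $C'\ge\|p\|_a^r/(144\,p_{\min}^a)$. If $q\le1/2$, then also $C'\ge C/576$.*

The proof is in Appendix C. The corresponding constant in [4] is $2a/p_{\min}^{2a}$. The ratio of ours to it is at most $np_{\min}^a\le1$, so the new bound is never worse. Since $\|p\|_a\ge n^{-q}$, the dependence $p_{\min}^{-a/2}$ is exact for fixed $n$ and $q$.

For the LA loss, we can identify the leading constant.

**Theorem 3.** *Let $q=0$ and $S=\sum_y1/p(y)$. For every prior $p$,*
$$
\min\Big\{n-1,\frac t{p_{\min}}\Big\}\le\Gamma^*_p(t)\le\sqrt{2St}+\frac t{p_{\min}},
\qquad
\lim_{t\downarrow0}\frac{\Gamma^*_p(t)}{\sqrt t}=\sqrt{2S}.
$$

The proof is in Appendix D.

### 5.4 GCA Losses

Theorem 5 of [4] transfers a GCE bound $\Gamma(t)=ct^\alpha$ to the GCA loss at the price of a factor $(1/p_{\min})^{1-\alpha}$. A standard change of measure [13] replaces $1/p_{\min}$ by $n$. It also removes the restrictions on $\Gamma$ and $\mathcal H$.

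**Theorem 4.** *Let $\mathcal H$ be any hypothesis set. Suppose that $\mathcal E_{0\text{-}1}(h)\le\Gamma(\mathcal E_{\rm GCE}(h))$ for all $h\in\mathcal H$ and all distributions. Then, for all $h\in\mathcal H$ and all distributions,*
$$
\mathcal E_{\rm BAL}(h)\le n\,\Gamma\big(\mathcal E_{\rm GCA}(h)/n\big).
$$

With the bound of [7], this gives $\sqrt{2n^{1+q}t}$ for complete hypothesis sets. Theorem 1 goes further and yields the exact order.

**Corollary 5.** *For GCA losses and every prior,*
$$
\Gamma^*_{\mathbf 1}(t)\asymp\min\Big\{n,\ \sqrt{(1-q)nt}+\min\big\{n^qt,\ (n^qt)^{1/(1+q)}\big\}\Big\}.
$$
*In particular, $\Gamma^*_{\mathbf 1}(t)=O(\sqrt{nt})$ uniformly in $q$.*

A remark in [4, Appendix E] states that the GCA guarantees extend to distinct margins $\rho_y$. The next result shows that this fails unless the loss is modified.

**Theorem 6.** *Fix any prior and any positive margins $\rho_1,\dots,\rho_n$.*

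1. *If the margins are not all equal, then for every $q\in[0,1)$ the loss $\ell_{\rm GCA}$ is not Bayes-consistent for $\ell_{\rm BAL}$.*
2. *Let $q=0$ and $\ell'(h,x,y)=\rho_y\,\ell_{\rm GCA}(h,x,y)$. For every complete $\mathcal H$ and every $h\in\mathcal H$,*
$$
\mathcal E_{\rm BAL}(h)\le\Big(2\,\mathcal E_{\ell'}(h)\sum_y\rho_y^{-1}\Big)^{1/2}.
$$

For two classes and convex losses, Scott [12] showed that this reweighting of uneven margins is necessary and sufficient for consistency. Theorem 6 covers any number of classes, and its first part includes the non-convex case $q>0$. The results of this subsection are proved in Appendix E.

**Comparison and Discussion.** Our lower bounds show that the gap between the two families is a property of the losses. For fixed $n$ and $q$, the best square-root bound for GLA grows as $p_{\min}^{-a/2}$, while that for GCA stays bounded. This is a comparison at a given surrogate error. It does not address the number of samples needed to reach that error, which for GCA is affected by the large weights $1/p(y)$.

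**Theoretical novelty.** The main new ingredients are a conditional regret inequality whose constant is uniform in $q$ (Lemma 8), and a solution, up to constants, of the problem of allocating each class's mass among inputs (Appendix B).

Several tools come from elsewhere. Integrating an input-dependent factor by Hölder's inequality is the idea behind enhanced $\mathcal H$-consistency bounds [8]. Splitting a sequence into a head and a tail, and grouping its small entries, are familiar from estimates of $K$-functionals [6, 10]. Lemma 10 is a Hardy-type estimate, proved by the standard blocking technique [5]. The upper bound in Theorem 3 adapts the transportation argument for Bernstein-type inequalities [2].

## 6 Conclusion

We determined, up to absolute constants, the optimal $\mathcal H$-consistency bounds of GLA and unit-margin GCA losses on complete hypothesis sets. Logit adjustment needs only half the previously known exponent of $1/p_{\min}$, and class weighting needs no dependence on the priors. We did not optimize the constants in Theorem 1. Exact leading constants for $q>0$, and a consistent use of unequal margins in that range, remain open.

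## Appendix A. Conditional regrets

Write $b_k=\beta_k^a$. A *profile* is a vector $v\in[0,1]^n$ with $\max_kv_k=1$. Given a distribution, define
$$
M(x)=\max_y\frac{p(y\mid x)}{p(y)},\qquad v_y(x)=\frac{p(y\mid x)}{p(y)M(x)},\qquad d\mu=M\,d\mathcal D_X .
$$
Each $v(x)$ is a profile, and
$$
\int v_y\,d\mu=1\quad\text{for every }y. \tag{1}
$$
In particular, $\mu(\mathcal X)\le n$.

Let $\mathcal H$ be complete and $h\in\mathcal H$. At an input $x$, let $i$ be the first label with $v_i=1$, let $j=\mathsf h(x)$, and put $g=1-v_j$. Let $u$ be any positive multiple of $(e^{h(x,k)/a})_k$, so that $u_j=\max_ku_k$.

The conditional regret of $\ell_{\rm BAL}$ is $Mg$. The conditional error of $\ell_\beta$ is $M\sum_k\beta_kv_k\Psi^q(b_ku_k^a/\|\beta u\|_a^a)$. By Hölder's inequality for $q>0$ and Gibbs' inequality for $q=0$, its infimum is approached as $u\to v$. Hence
$$
\mathcal E_{\rm BAL}(h)=\int g\,d\mu,\qquad \mathcal E_{\ell_\beta}(h)=\int D(v,u)\,d\mu, \tag{2}
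$$
where
$$
D(v,u)=\begin{cases}\dfrac1q\Big(\|\beta v\|_a-\dfrac{\sum_kb_kv_ku_k^r}{\|\beta u\|_a^r}\Big),&q>0,\\[3mm]
\displaystyle\sum_k\beta_kv_k\log\frac{v_k\|\beta u\|_1}{u_k\|\beta v\|_1},&q=0.\end{cases}
$$
We extend $D$ by continuity to allow $u_k=0$ whenever $v_k=0$.

For $\xi\ge0$ and $\eta>0$, let
$$
d(\xi,\eta)=a\int_\eta^\xi(\xi-s)s^{a-2}\,ds\ \ge0,
$$
and put $d(0,0)=0$. This equals $(\xi^a+r\eta^a-a\xi\eta^r)/r$ for $q>0$, and $\xi\log(\xi/\eta)-\xi+\eta$ for $q=0$. It is homogeneous of degree $a$, and $\partial_\eta d=a\eta^{a-2}(\eta-\xi)$. Expanding the closed forms gives
$$
\|\beta u\|_a^r\,D(v,u)=\sum_kb_k\,d(v_k,u_k)-d\big(\|\beta v\|_a,\|\beta u\|_a\big). \tag{3}
$$
We call $u$ *normalized* if $\|\beta u\|_a=\|\beta v\|_a$. In that case, the last term vanishes.

**Lemma 7.** *For $g\in[0,1]$, let $\psi(g)=d(1-g,1)$ and $\omega(g)=\min\{g,ag^2\}$. Then $\psi$ is convex and increasing, and $\omega/4\le\psi\le\omega$.*

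*Proof.* We have $\psi(g)=a\int_0^g(g-s)(1-s)^{a-2}ds$, which is convex and increasing. Since $g-s\le g(1-s)$,
$$
\psi(g)\le g\big(1-(1-g)^a\big)\le\omega(g).
$$
For the lower bound, replace $(1-s)^{a-2}$ by the smaller $(1-s)^{a-1}$. Both factors in the integral are then non-increasing, so Chebyshev's integral inequality gives $\psi(g)\ge\frac g2(1-(1-g)^a)$. Finally, $(1-g)^a\le1/(1+ag)$, so $1-(1-g)^a\ge\frac12\min\{1,ag\}$. ∎

**Lemma 8.** *Let $\tilde v_k=\min\{1,4v_k\}$ and $Z=\|\beta\tilde v\|_a$. Then*
$$
D(v,u)\ge\frac{\min\{b_i,b_j\}\,\omega(g)}{32\,Z^r}.
$$

*Proof.* Assume $g>0$. Normalize $u$ and put $T=\sum_kb_kv_k^a=\sum_kb_ku_k^a$. By (3), $D=T^{-q}\sum_kb_kd(v_k,u_k)$. Let $K=\{k:v_k<u_k/2\}$.

**Case I: $\sum_{k\in K}b_ku_k^a\ge T/2$.** For $k\in K$, we have $d(v_k,u_k)\ge u_k^a\psi(1/2)\ge u_k^a/16$. Thus $D\ge T^{1-q}/32$. The claim follows from $T\ge b_i$, $T^q\le Z^r$ and $\omega\le1$.

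**Case II: $\sum_{k\notin K}b_ku_k^a>T/2$.** Let $\sigma=\max\{u_j,1/2\}$. For $k\notin K$, we have $\tilde v_k\ge\min\{1,2u_k\}\ge u_k/\sigma$. Hence $Z^a\ge T/(2\sigma^a)$, and so $T^q\le2\sigma^rZ^r$. It therefore suffices to show that $d(v_j,u_j)$ or $d(v_i,u_i)$ is at least $\sigma^r\omega(g)/16$. Put $\sigma_0=1-g/2\in[1/2,1)$.

If $u_j\ge\sigma_0$, then $\sigma=u_j$. By homogeneity, monotonicity and convexity,
$$
\frac{d(v_j,u_j)}{\sigma^r}=\sigma\psi\Big(1-\frac{v_j}\sigma\Big)\ge\sigma_0\psi\Big(\frac g{2\sigma_0}\Big)\ge\psi\Big(\frac g2\Big)\ge\frac{\omega(g)}{16}.
$$
If $u_j<\sigma_0$, then $u_i\le\sigma\le\sigma_0$. Since $s^{a-2}\ge\sigma_0^r$ on $[\sigma_0,1]$,
$$
d(1,u_i)\ge d(1,\sigma_0)\ge\sigma_0^r\,ag^2/8\ge\sigma^r\omega(g)/8 .\qquad∎
$$

The next lemma turns finite configurations into lower bounds. A *point* consists of a mass $\mu_l\ge0$, a profile $v^l$, a vector $u^l\ge0$ that is positive on the support of $v^l$, and a label $j_l$ maximizing $u^l$.

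**Lemma 9.** *Let $t>0$. Suppose that finitely many points satisfy $\sum_l\mu_lv^l_k\le1$ for every $k$, and $\sum_l\mu_lD(v^l,u^l)\le t$. Then $\Gamma^*_\beta(t)\ge\sum_l\mu_l(1-v^l_{j_l})$.*

*Proof.* Multiply the masses by $1-\epsilon$. Add points with $v=u=e_k$, for which $D=0$, until $\sum_l\mu_lv^l_k=1$ for every $k$. Perturb each $u^l$ so that it is strictly positive and has $j_l$ as its unique maximizer. By continuity, the total cost $\sum_l\mu_lD(v^l,u^l)$ can be kept below $t$.

The distribution $\mathcal D(l,y)=p(y)\mu_lv^l_y$ has priors $p$, profiles $v^l$ and measure $\mu$. Apply (2) to $h(l,k)=a\log u^l_k$, with $\mathcal H$ the set of all functions, and let $\epsilon\to0$. ∎

We will mostly use the following points. Take a nonzero *background* $c\in[0,1]^n$, labels $i\ne j$, and $g\in[0,1]$. Let $u$ agree with $c$ except that $u_i=u_j=1$. Let $v$ agree with $u$ except that $v_j=1-g$, and predict $j$. We call this the *point of type $(c,i,j,g)$*. By (3) and Lemma 7,
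$$
D(v,u)\le\frac{b_j\,\omega(g)}{\|\beta c\|_a^r}. \tag{4}
$$

## Appendix B. Optimal bounds: proof of Theorem 1

### B.1 An allocation lemma

**Lemma 10.** *Let $\theta\in(0,1)$, $w\in(0,\infty)^n$ and $B_1\ge\dots\ge B_n>0$. Write $\|\cdot\|$ for the $\ell_{1/(1-\theta)}$ norm, and put $H=\sum_mB_m^\theta(\|w_{1:m}\|-\|w_{1:m-1}\|)$. Then*
$$
\frac H4\le\max\Big\{\sum_mw_m\zeta_m^\theta:\ \zeta\ge0,\ \sum_{l\ge m}\zeta_l\le B_m\text{ for all }m\Big\}\le4H .
$$

*Proof.* For $k\in\mathbb Z$, let $I_k=\{m:2^{k-1}<B_m^\theta\le2^k\}$, and put $R=\sum_k2^k\|w_{I_k}\|$. The set $\{m:B_m^\theta>s\}$ is an initial segment, so
$$
H=\int_0^\infty\big\|w_{\{m:B_m^\theta>s\}}\big\|\,ds .
$$
The triangle inequality gives $H\le R$. For $s\in(2^{k-2},2^{k-1}]$, the set contains $I_k$, which gives $H\ge R/4$.

For feasible $\zeta$, Hölder's inequality gives
$$
\sum_{m\in I_k}w_m\zeta_m^\theta\le\|w_{I_k}\|\Big(\sum_{m\in I_k}\zeta_m\Big)^\theta\le2^k\|w_{I_k}\|.
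$$
The maximum is thus at most $R\le4H$.

Conversely, give each nonempty $I_k$ the total $\frac122^{(k-1)/\theta}$, divided in proportion to $w_m^{1/(1-\theta)}$. For $m\in I_k$, summing a geometric series gives $\sum_{l\ge m}\zeta_l\le2^{(k-1)/\theta}<B_m$. So $\zeta$ is feasible, and its value is $2^{-1-\theta}R\ge H/4$. ∎

We use the lemma twice. For $q>0$, taking $\theta=q$ gives
$$
\frac{U(\lambda)}4\le\max\Big\{\sum_mw_m\zeta_m^q:\ \zeta\ge0,\ \sum_{l\ge m}\zeta_l\le B_m(\lambda)\ \forall m\Big\}\le4U(\lambda). \tag{5}
$$
For $0<r<1$, that is $0<q<1/2$, taking $\theta=r$ and reversing the indices gives
$$
\frac W4\le\max\Big\{\sum_mw_mz_m^r:\ z\ge0,\ \sum_{l\le m}z_l\le P_m\ \forall m\Big\}\le4W. \tag{6}
$$

Once $\lambda$ is fixed, we drop it from the notation. A label $k$ is *heavy* if $\beta_k>\lambda$, and *light* otherwise. Put $\hat b_k=\min\{\beta_k,\lambda\}^a$ and $\phi(s)=\min\{s,s^a\}$. There are no heavy labels when $\lambda=\Lambda$. So for every $\lambda\le\Lambda$,
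$$
\#\{\text{heavy labels}\}\le\sum_{k\text{ heavy}}\beta_k/\lambda\le N. \tag{7}
$$

### B.2 Upper bound

Suppose that $\int D\,d\mu\le t$. We always have $\int g\,d\mu\le\mu(\mathcal X)\le n$. Fix $\lambda\in(0,\Lambda]$ and put $\nu=\mu/4$. By (1), $\int\tilde v_k\,d\nu\le1$ for every $k$. We split the inputs with $g>0$ into three sets.

**Inputs with $Z>\lambda$.** There are none if $\lambda=\Lambda$. Otherwise, since $\phi(s)/s$ is non-decreasing, each such input satisfies
$$
\sum_k\tilde v_k\,\phi(\beta_k/\lambda)\ge\sum_k\phi(\beta_k\tilde v_k/\lambda)\ge1 .
$$
For the last step, either some argument of $\phi$ is at least one, or the sum equals $(Z/\lambda)^a$. Integrating shows that these inputs contribute at most $4N$ to $\int g\,d\mu$.

**Inputs with $Z\le\lambda$ and $g>1/(2a)$.** Here $\omega(g)\ge g/2$, so Lemma 8 gives $g\le64LD$. The contribution is at most $64Lt$.

**Inputs with $Z\le\lambda$ and $g\le1/(2a)$.** Here $\omega(g)=ag^2$ and $\tilde v_i=\tilde v_j=1$. Let $A_m$ be the set of these inputs with $\max\{i,j\}=n+1-m$. Then $\nu(A_m)\le\int\tilde v_{n+1-m}\,d\nu\le1$. On $A_m$, Lemma 8 gives $g^2\le32(1-q)w_mZ^rD$. By the Cauchy–Schwarz inequality, the contribution is at most
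$$
\sqrt{128(1-q)\,t\,Q},\qquad\text{where }Q=\sum_mw_m\int_{A_m}Z^r\,d\nu .
$$
We claim that
$$
Q\le8(U+W)+LN. \tag{8}
$$
For $q=0$, this holds because $Q\le\sum_mw_m=U$. For $q>0$, write $Z^r=(\sum_kb_k\tilde v_k^a)^q$. Since $s\mapsto s^q$ is subadditive, we may split the labels into groups on each $A_m$ and bound the contribution of each group separately.

*Light labels $k\ge m$.* Put $\zeta_m=\int_{A_m}\sum_{k\ge m}\hat b_k\tilde v_k\,d\nu$. The sets $A_m$ are disjoint, so $\sum_{l\ge m}\zeta_l\le B_m$. By $\tilde v_k^a\le\tilde v_k$, Jensen's inequality and (5), this group contributes at most $\sum_mw_m\zeta_m^q\le4U$.

*The remaining labels, when $r<1$.* The labels $k<m$ add at most $(\sum_{k\le m}\beta_k\tilde v_k)^r$ to $Z^r$. The numbers $z_m=\int_{A_m}\sum_{k\le m}\beta_k\tilde v_k\,d\nu$ are feasible in (6). By Jensen's inequality, this group contributes at most $4W$.

The heavy labels $k\ge m$ add at most $\lambda^r$, since $Z\le\lambda$. By (7), such labels exist for at most $N$ values of $m$. They therefore contribute at most $LN$.

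*The remaining labels, when $r\ge1$.* The light labels $k<m$ add at most $\sum_{k<m}\hat b_k^q\tilde v_k$ to $Z^r$. Since $w_m\le w_k$ for $k<m$, they contribute at most $\sum_kw_k\hat b_k^q$. This is at most $4U$, because $\hat b$ is feasible in (5).

Since $\beta_k\tilde v_k\le Z\le\lambda$, the heavy labels add at most $\lambda^{r-1}\sum_{k\text{ heavy}}\beta_k\tilde v_k$. By (7), they contribute at most $LN$.

This proves (8). Adding the three contributions and using $\sqrt{128NLt}\le32N+Lt$, we obtain
$$
\int g\,d\mu\le36N+32\sqrt{(1-q)(U+W)t}+65Lt .
$$
Hence $\Gamma^*_\beta(t)\le65\,G(t)$.

### B.3 Lower bound

Since $G(0)=0$, assume $t>0$, and write $\gamma=\Gamma^*_\beta(t)$. Call a family of backgrounds *admissible* if its sum is at most $2$ in every coordinate. Let $\bar N(\lambda)=\sum_k\phi(\beta_k/\lambda)$. This equals $N(\lambda)$ for $\lambda<\Lambda$, and $\bar N(\Lambda)=1$.

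**Step 1: gross mistakes.** We show that, for every $\lambda\in(0,\Lambda]$,
$$
12\gamma\ge\min\{n,\ \bar N(\lambda),\ L(\lambda)t\}. \tag{9}
$$
For each heavy $k$, take $\lceil\beta_k/\lambda\rceil$ copies of the background $(\lambda/\beta_k)e_k$. Group the light labels greedily into disjoint sets whose $b$-sums lie in $[\lambda^a,2\lambda^a)$, leaving a remainder with sum below $\lambda^a$. Take the indicator vector of each group as a further background.

This family is admissible, and each member satisfies $\|\beta c\|_a\ge\lambda$. Its size $K$ is at least one, because $\lambda\le\Lambda$. Moreover, $\bar N\le2K+1\le3K$.

Keep $\min\{K,n\}$ of these backgrounds. For each, form a point of type $(c,i,n,1)$, using each $i<n$ at most twice. With a common mass of at most $1/4$, the mass constraints of Lemma 9 hold. By (4), each point has $D\le1/L$. Choosing the total mass to be $\min\{K/4,n/4,Lt\}$ proves (9).

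**Step 2: choice of $\lambda$.** If $12\gamma\ge n$, we are done. Otherwise, we claim that some $\lambda\in(0,\Lambda]$ satisfies
$$
N(\lambda)\le12\gamma,\qquad L(\lambda)t\le12\gamma. \tag{10}
$$
If $L(\Lambda)t\le12\gamma$, take $\lambda=\Lambda$. If not, (9) gives $\bar N(\Lambda)\le12\gamma$. The function $\bar N$ is continuous, strictly decreasing and unbounded near zero. So $\bar N(\lambda)=12\gamma$ for some $\lambda\le\Lambda$. For every $\lambda'<\lambda$, (9) forces $L(\lambda')t\le12\gamma$, and (10) follows by continuity. Fix this $\lambda$.

**Step 3: near-ties.** For an admissible family $c^1,\dots,c^n$, put
$$
f_m=w_m\min\{\lambda,\|\beta c^m\|_a\}^r\le L,\qquad F=\sum_mf_m .
$$
We show that
$$
(1-q)\,tF\le48\gamma^2. \tag{11}
$$
Let $\kappa=\min\{1/L,\sqrt{4t/(aF)}\}$. For each $m$, take a point of mass $1/4$ and type $(c^m,i_m,j_m,\kappa f_m)$, where $j_m=n+1-m$ and $i_m$ is the cyclic successor of $j_m$. Each label occurs once as $i_m$ and once as $j_m$, so the mass constraints hold.

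By (4), the total cost is at most $a\kappa^2F/4\le t$. Lemma 9 gives $\gamma\ge\kappa F/4$. If $\kappa=1/L$, then $tF\le4\gamma Lt\le48\gamma^2$. Otherwise, $tF/a\le4\gamma^2$. This proves (11).

For $q=0$, the backgrounds $c^m=e_m$ give $F=U$, and $W=0$. Then (10) and (11) finish the proof. From now on, let $q>0$.

**Step 4: attaining $U$ by merging labels.** Let $\zeta$ be a maximizer in (5). With $B_{n+1}=0$, define the intervals
$$
I_k=(B_{k+1},B_k],\qquad J_m=\Big(\sum_{l>m}\zeta_l,\ \sum_{l\ge m}\zeta_l\Big]\subseteq(0,B_m].
$$
Let $c^m$ be the indicator of $S_m=\{m\}\cup\{k:I_k\subseteq J_m\}$. The $J_m$ are disjoint, so this family is admissible.

Every $I_k$ that meets $J_m$ has $k\ge m$, and hence length at most $\hat b_m$. At most two of them meet $J_m$ without being contained in it. Therefore
$$
\tau_m:=\sum_{k\in S_m}\hat b_k\ge\max\{\hat b_m,\ \zeta_m-2\hat b_m\}\ge\zeta_m/3,
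$$
and so $\sum_mw_m\tau_m^q\ge U/12$.

If $\tau_m\le\lambda^a$, then $w_m\tau_m^q\le f_m$. The case $\tau_m>\lambda^a$ can occur only when $\lambda<\Lambda$, and then $w_m\tau_m^q\le L\tau_m/\lambda^a$. These latter terms sum to at most $2LB_1/\lambda^a\le2LN$. Thus $U\le12(F+2LN)$. By (10) and (11),
$$
(1-q)\,tU\le12(48+288)\gamma^2=4032\,\gamma^2. \tag{12}
$$

**Step 5: attaining $W$ by splitting labels.** Assume $r<1$, since otherwise $W=0$. Let $z$ be a maximizer in (6). Its entries are positive, because $\beta$ is feasible and $s^r$ has infinite slope at zero.

We check that $z$ is non-increasing. Suppose that $z_m<z_{m+1}$. If the $m$th constraint were tight, we would have $z_m\ge\beta_m\ge\beta_{m+1}\ge z_{m+1}$. So it is slack. Moving a small amount from $z_{m+1}$ to $z_m$ is then feasible. It increases the objective, by strict concavity and $w_m\ge w_{m+1}$, which is a contradiction.

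Put $Y_m=\sum_{l\le m}z_l$, so that $mz_m\le Y_m\le P_m$. With $P_0=Y_0=0$, now let
$$
I_k=(P_{k-1},P_k],\qquad J_m=(Y_{m-1}/2,\ Y_m/2].
$$
The labels $k\le m$ with $\beta_k<z_m/2$ have total $\beta$-weight at most $Y_m/2$. The intervals $I_k$ of length at least $z_m/2$ form an initial segment, so they cover $(0,Y_m/2]$. The interval $J_m$ has length $z_m/2$, so it meets at most two of them. Hence it overlaps some $I_{k(m)}$ in a length $\xi_m\ge z_m/4$.

Take $c^m=(\xi_m/\beta_{k(m)})e_{k(m)}$. The $J_m$ are disjoint, so this family is admissible. We have $\|\beta c^m\|_a=\xi_m$ and $\sum_mw_m\xi_m^r\ge W/16$.

The terms with $\xi_m\le\lambda$ equal $f_m$. If $\xi_m>\lambda$, then $k(m)$ is heavy and $w_m\xi_m^r\le L\xi_m/\lambda$. By disjointness and (7), these latter terms sum to at most $LN$. Thus $W\le16(F+LN)$, and
$$
(1-q)\,tW\le16(48+144)\gamma^2=3072\,\gamma^2. \tag{13}
$$

Combining (10), (12) and (13) gives $G(t)\le(12+\sqrt{7104}+12)\gamma\le109\gamma$. ∎

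## Appendix C. Square-root bounds for the GLA losses: proof of Theorem 2

Take $\beta=p$. At an input with $g>0$, normalize $u$. By (3),
$$
D\ge\frac{p_{\min}^a}{\|pv\|_a^r}\big[d(1,u_i)+d(1-g,u_j)\big].
$$
Recall that $u_i\le u_j$. Replacing both $u_i$ and $u_j$ by the projection $\eta$ of $u_i$ onto $[1-g,1]$ increases neither term. The derivative of the resulting sum in $\eta$ is $a\eta^{a-2}(2\eta-2+g)$. So the bracket is at least its value at $\eta=1-g/2$, which is
$$
J(g)=\frac{ag^2}4\,\mathbb E\big[(1-g\xi)^{r-1}\big].
$$
Here $\xi$ has the symmetric triangular density on $[0,1]$.

**Case I: $r\le1$.** Jensen's inequality, $\|v\|_1\ge2-g$, and $2^a\le2a$ for $a\in[1,2]$ give
$$
J(g)\ge\frac{ag^2}4\Big(1-\frac g2\Big)^{r-1}\ge a2^{-a}g^2\|v\|_1^{r-1}\ge\frac{g^2}2\|v\|_1^{r-1}.
$$
Thus $g^2\le2p_{\min}^{-a}\|v\|_1^{1-r}\|pv\|_1^r\,D$. By Hölder's inequality and (1), $\int\|v\|_1^{1-r}\|pv\|_1^r\,d\mu\le n^{1-r}$.

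**Case II: $r\ge1$.** Now $J(g)/g^2$ is non-increasing, and $J(1)=(1-2^{-r})/r\ge1/(2r)$. Also $\|pv\|_a^r\le\sum_kp(k)^rv_k$. Thus $g^2\le2rp_{\min}^{-a}\big(\sum_kp(k)^rv_k\big)D$. By (1), the sum in parentheses integrates to $\sum_kp(k)^r$.

In both cases, the Cauchy–Schwarz inequality and (2) give the upper bound.

For the converse, apply (9) with $\lambda=\Lambda$ and $t=1/L(\Lambda)$. This gives $C'\ge L(\Lambda)/144$, which is the first claim.

For $r\le1$, take $\lambda=1/(2n)$. The heavy labels have total probability at least $1/2$, so $\bar N(\lambda)\ge n$. With $t=n/L(\lambda)$, (9) gives
$$
C'\ge\frac{nL(\lambda)}{144}\ge\frac{n^{1-r}}{288\,p_{\min}^a}=\frac C{576}.\qquad∎
$$

## Appendix D. Exact constant for the LA loss: proof of Theorem 3

Take $q=0$, $\beta=p$ and $t>0$.

**Upper bound.** For $|s|<1$, the inequality $d(\xi,(1+s)\eta)\ge0$ gives
$$
d(\xi,\eta)\ge\xi\log(1+s)-s\eta\ge s(\xi-\eta)-\frac{\xi s^2}{2(1-|s|)}.
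$$
Fix $\tau\in(0,p_{\min})$ and normalize $u$. In (3), apply this inequality with $s=\tau/p(i)$ at label $i$ and with $s=-\tau/p(j)$ at label $j$. Since $u_j\ge u_i$,
$$
D\ge\tau g-\frac{\tau^2}{2(1-\tau/p_{\min})}\sum_k\frac{v_k}{p(k)}.
$$
This also holds, trivially, when $g=0$. Integrating and using (1) and (2), we get
$$
\Gamma_p^*(t)\le\frac t\tau+\frac{S}{2(1/\tau-1/p_{\min})}.
$$
The choice $1/\tau=1/p_{\min}+\sqrt{S/(2t)}$ gives $\sqrt{2St}+t/p_{\min}$.

**Lower bounds.** For each $i<n$, take a point of type $(e_i,i,n,1)$ with mass at most one. By (4), each has $D\le p_{\min}$. Lemma 9 gives $\Gamma^*_p(t)\ge\min\{n-1,t/p_{\min}\}$.

For the limit, let $y'$ be the cyclic successor of $y$, and let $\tau>0$ be small. For each $y$, take a point of mass $1/2$ that predicts $y'$, with
$$
v_y=1,\qquad v_{y'}=1-\frac\tau{p(y)}-\frac\tau{p(y')},\qquad u_y=u_{y'}=1-\frac\tau{p(y)},
$$
and all other coordinates zero. The mass constraints hold, and the total balanced regret is $S\tau$. By (3) and a Taylor expansion, the point for $y$ has
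$$
D\le(1+O(\tau))\,\frac{\tau^2}2\Big(\frac1{p(y)}+\frac1{p(y')}\Big).
$$
So the total cost is at most $(1+O(\tau))S\tau^2/2$. Fix $\epsilon\in(0,1)$ and take $\tau=(1-\epsilon)\sqrt{2t/S}$. Lemma 9 gives $\Gamma^*_p(t)\ge(1-\epsilon)\sqrt{2St}$ for all small $t$. ∎

## Appendix E. Guarantees for the GCA losses: proofs of Theorem 4, Corollary 5 and Theorem 6

**Proof of Theorem 4.** Let $\bar{\mathcal D}$ have the same class-conditional distributions as $\mathcal D$, with uniform priors. Put $R(x)=\sum_yp(y\mid x)/p(y)$. Then
$$
d\bar{\mathcal D}_X=\frac Rn\,d\mathcal D_X,\qquad\bar p(y\mid x)=\frac{p(y\mid x)}{p(y)R(x)}.
$$
For any loss $\ell$, the conditional error of $\ell/p(y)$ under $\mathcal D$ is $R(x)$ times that of $\ell$ under $\bar{\mathcal D}$. The same holds for the infima over $\mathcal H$. Hence $\mathcal E^{\mathcal D}_{\ell/p(y)}(h)=n\,\mathcal E^{\bar{\mathcal D}}_\ell(h)$. Apply this to the zero-one loss and to $\ell_{\rm GCE}$, and use the assumption for $\bar{\mathcal D}$. ∎

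**Proof of Corollary 5.** Take $\beta=\mathbf 1$, so that $w=\mathbf 1$ and $\Lambda=n^{1/a}$. Values $\lambda<1$ have $N(\lambda)>n$ and do not affect $G$. For $\lambda\ge1$, we have $B_m=n-m+1$ and $P_m=m$. Telescoping gives $U\le n$ and $W\le n$. The terms with $m\le\lceil n/2\rceil$ give $U\ge n/2$. So the middle term of $G$ is of order $\sqrt{(1-q)nt}$.

Put $\theta=n^qt$ and substitute $s=n/\lambda^a$. Then
$$
\inf_{1\le\lambda\le\Lambda}\big(N+Lt\big)=\min\Big\{\theta,\ \inf_{1<s\le n}\big(s+\theta s^{-q}\big)\Big\}.
$$
This is at least $\min\{\theta,\theta^{1/(1+q)}\}$, with equality if $\theta\le1$. If $1<\theta^{1/(1+q)}\le n$, the choice $s=\theta^{1/(1+q)}$ attains this lower bound within a factor of two. If $\theta^{1/(1+q)}>n$, both $G(t)$ and the claimed expression equal $n$. Theorem 1 now gives the first statement.

The second follows from $(n^qt)^{1/(1+q)}=n(t/n)^{1/(1+q)}\le\sqrt{nt}$ for $t\le n$, and from $n\le\sqrt{nt}$ for $t\ge n$. ∎

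**Proof of Theorem 6, part 1.** Choose labels $i,j$ with $\rho_i<\rho_j$. Let $\varphi(z)=\Psi^q(1/(1+e^{-z}))$, so that $\varphi'<0$, and put
$$
F_\delta(z)=(1-\delta)\varphi(z/\rho_i)+\varphi(-z/\rho_j).
$$
As $z\to-\infty$, $F_0(z)$ tends to $1/q$, or to infinity if $q=0$. This limit exceeds $F_0(0)=2\Psi^q(1/2)$. So $F_0$ attains its minimum over $(-\infty,0]$.

That minimizer is not a global minimizer. The point $0$ is excluded because $F_0'(0)=\varphi'(0)(1/\rho_i-1/\rho_j)<0$. To exclude negative points, note that $\chi(z)=\varphi(z)-\varphi(-z)$ is strictly decreasing. For $z>0$, this gives
$$
F_0(z)-F_0(-z)=\chi(z/\rho_i)-\chi(z/\rho_j)<0.
$$
Thus $\inf_{\mathbb R}F_0<\inf_{z\le0}F_0$. Since $(1-\delta)F_0\le F_\delta\le F_0$, the same strict inequality holds for $F_\delta$ when $\delta>0$ is small.

Take an input $x_0$ of $\mu$-mass $1/2$ with profile $v=e_j+(1-\delta)e_i$. Complete it to a distribution with priors $p$ by adding inputs with deterministic labels, as in Lemma 9. The conditional GCA error at $x_0$, divided by $M(x_0)$, is at least $F_\delta(h(x_0,i)-h(x_0,j))$. It tends to this value as the other scores tend to $-\infty$.

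Hence every sequence of hypotheses whose GCA error tends to the Bayes value eventually has $h(x_0,i)>h(x_0,j)$. Such hypotheses do not predict $j$ at $x_0$, so their excess balanced error is at least $\delta/2$. ∎

**Proof of Theorem 6, part 2.** Fix an input with $g>0$, and let $i,j$ be as in Appendix A. Let $f(\tau)$ be the conditional error of $\ell'$ at the score vector $z=h(x,\cdot)+\tau(e_i-e_j)$, divided by $M(x)$:
$$
f(\tau)=\sum_yv_y\Big(\rho_y\log\sum_ke^{z_k/\rho_y}-z_y\Big).
$$
Let $s^y$ be the softmax of $z/\rho_y$. At $\tau=0$, we have $s^y_i\le s^y_j$ for every $y$. Therefore
$$
f'(0)=\sum_yv_y(s^y_i-s^y_j)-g\le-g .
$$
For every $\tau$,
$$
f''(\tau)=\sum_y\frac{v_y}{\rho_y}\big(s_i^y+s_j^y-(s_i^y-s_j^y)^2\big)\le A:=\sum_y\frac{v_y}{\rho_y}.
$$
By completeness, the conditional regret divided by $M(x)$ is at least $f(0)-f(g/A)\ge g^2/(2A)$. By (1), $\int A\,d\mu=\sum_y\rho_y^{-1}$. The Cauchy–Schwarz inequality completes the proof. ∎
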